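\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\bar{\epsilon}}

\title{Perfectly Fair Sequential Selection Using\\ Locally Private Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker screens applicants one at a time with a pre-trained model and stops at the first acceptance. Equal Selection (ES) asks that every demographic group be equally likely to supply a qualified hire. Khalili, Zhang and Abroshan showed that perfect ES can be achieved for two groups when applicants report their sensitive attributes under local differential privacy, provided that the joint distribution of predictions, qualifications and true attributes is known exactly. We remove this assumption. For any number of groups, we give a procedure that never sees a true sensitive attribute, satisfies ES with equality, and comes arbitrarily close to the best accuracy available at the same privacy level when the distribution is known. With $k$ groups, $n$ score values, waiting time $T$, and a privacy budget $\epsilon$ that exceeds a sufficient one by $\Delta\le1$, it uses $O\big(Tk^2(n+\ln k)/(\min\{\epsilon,1\}^2\Delta^2)\big)$ private training records on average. We prove a lower bound that matches when $n\ge\ln k$ and holds even for approximately fair procedures. We also show that both a random sample size and a positive margin $\Delta$ are necessary.
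\end{abstract}

\section{Introduction}

Predictive models are often used to fill a small number of positions from a stream of applicants. In this setting, a model that satisfies a fairness criterion for classification, such as equal opportunity \cite{HPS}, can still give almost every position to the largest group. Khalili, Zhang and Abroshan \cite{KZA} therefore proposed \emph{Equal Selection} (ES): the probability that the position goes to a qualified member of a group should be the same for all groups.

Enforcing ES requires information about group membership, which people may not wish to disclose. For two groups and a binary classifier, \cite[Theorems 2 and 4]{KZA} compute the most accurate ES-fair post-processing by a linear program, first from true attributes and then from attributes perturbed by randomized response. In the private case, a nonzero solution exists if the privacy budget is large enough \cite[Lemma 2]{KZA}. The coefficients of the program are population probabilities involving the \emph{true} attribute, and they are assumed to be known \cite[Assumption 1]{KZA}. This has two drawbacks. The people in the training set get no privacy, and once the coefficients are estimated from data, the guarantee of perfect fairness is lost.

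In this paper, the distribution is unknown, and training records are protected in the same way as applicants. We show that perfect ES remains attainable. Our contributions are the following.

\begin{enumerate}[leftmargin=*,topsep=0pt,itemsep=0pt]
\item As a benchmark, we find the optimal accuracy under a known distribution, for any number of groups and over all history-dependent procedures and all locally private mechanisms. We also replace the sufficient condition of \cite{KZA} on the privacy budget by a necessary and sufficient one (Theorem~\ref{thm:known}).
\item Our main result is a procedure that learns from private records only, satisfies ES exactly, and matches the accuracy and waiting time of the benchmark up to factors $1\pm\eta$ (Theorem~\ref{thm:main}). It rests on a reduction from perfect fairness to approximate fairness (Theorem~\ref{thm:reduction}), which also applies to continuous scores.
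\item We prove that the number of records has the optimal dependence on the waiting time, the numbers of groups and scores, the privacy budget and the privacy margin, apart from an additive $\ln k$. The lower bound also holds for approximate ES (Theorem~\ref{thm:lower}).
\item We prove that no training set of fixed size can guarantee perfect ES, even if it contains the true attributes, and that the privacy margin cannot be dropped (Theorem~\ref{thm:impossible}).
\end{enumerate}

\textbf{Related work.} The closest work is \cite{KZA}. Khalili \emph{et al.} \cite{KZAS} study privacy and perfect fairness when applicants arrive in a batch, and Aminian \emph{et al.} \cite{AMN} study sequential search under ex-ante fairness constraints. For a different fairness notion, Zhu and Ryzhov \cite{ZR} show that a hiring policy learned from a sample of fixed size cannot be both perfectly fair and nontrivial.

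In classification, Mozannar \emph{et al.} \cite{MOS} learn from locally private attributes. Following Woodworth \emph{et al.} \cite{WGOS}, they learn a predictor on one sample and correct it on another, and their bound on the disparity decays as the inverse square root of the sample size. We also learn and then correct, but our correction leaves no disparity. Jagielski \emph{et al.} \cite{JKM} obtain approximate fairness under central differential privacy. Ghoukasian and Asoodeh \cite{GA} design locally private mechanisms that reduce the unfairness of a dataset. We are not aware of an earlier guarantee of perfect ES under an unknown distribution.

Our correction uses a \emph{Bernoulli factory}, which turns flips of a coin of unknown bias $p$ into a flip of bias exactly $f(p)$ \cite{KO,NP,Huber}. The idea of using factories to meet a constraint exactly from samples appears in the work of Dughmi \emph{et al.} \cite{DHKN} on incentive compatibility; see also \cite{NPS}. Evaluating a power series at a random degree is standard in that literature. In our problem, privacy confines the correction to a very narrow range on \emph{every} dataset. Lemma~\ref{lem:gate} meets this requirement without increasing the order of the sample size. Among our other tools, Lemma~\ref{lem:occ} is the usual occupation-measure argument \cite{Altman}, and Theorem~\ref{thm:lower} follows the private Assouad method of Duchi \emph{et al.} \cite{DJW}, with a contraction estimate of the kind proved in \cite{AZ}. The polynomial argument in Theorem~\ref{thm:impossible} is analogous to the analyticity argument of Kamath \emph{et al.} \cite{KMR} for unbiased private estimation.

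Section~\ref{sec:model} sets up the model, and Section~\ref{sec:known} treats a known distribution. Section~\ref{sec:main} contains the main theorem and the algorithm. Lower bounds are in Section~\ref{sec:lower}, and two examples are in Section~\ref{sec:example}. Proofs are in the appendix.

\section{Model}\label{sec:model}

An individual has features $X$, a sensitive attribute $A\in[k]=\{1,\dots,k\}$ with $k\ge2$, and a qualification state $Y\in\{0,1\}$. There is a stream of \emph{applicants} and a stream of training \emph{records}, and all individuals are i.i.d. We fill one position. Several positions are filled by repetition.

\textbf{Pre-trained model.} A fixed model maps $X$ to a score $S\in[n]$. If the model $r(X,a)$ also takes an attribute as input, we let $S$ encode $(r(X,1),\dots,r(X,k))$. The binary classifier of \cite{KZA} thus has $k=2$ and $n=4$. We write $P$ for the law of $(S,A,Y)$.

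\textbf{Selection procedure.} A channel $Q$ from $[k]$ to a finite set is \emph{$\epsilon$-private} if $Q(o|a)\le e^\epsilon Q(o|a')$ for all $o,a,a'$. At each step, an \emph{$\epsilon$-private procedure} calls either the next record, and sees its $(S,Y)$, or the next applicant, and sees its $S$. It then chooses an $\epsilon$-private channel and receives one report drawn from $Q(\cdot|A)$. An applicant is accepted or rejected immediately, and the procedure stops at the first acceptance. All choices may be randomized and may depend on everything seen so far. Nobody is queried twice. As in \cite{KZA}, only the attribute is protected.

Let $\tau$ be the index of the accepted applicant ($\tau=\infty$ if there is none), and let $N$ be the number of records called. We call $\E\tau$ the \emph{waiting time}.

\textbf{Fairness and accuracy metrics.} Let $E_a$ be the event that a member of group $a$ is accepted, and let $\tilde Y=1$ be the event that a qualified applicant is accepted. Probabilities are over the applicants, the records and all randomization. The \emph{accuracy} is $\Pr\{\tilde Y=1\}$.

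\begin{definition}[after \cite{KZA}]
A procedure satisfies $\gamma$-ES if $|\Pr\{E_a,\tilde Y=1\}-\Pr\{E_{a'},\tilde Y=1\}|\le\gamma$ for all $a,a'$. It satisfies (perfect) ES if this holds with $\gamma=0$.
\end{definition}

Throughout, $T\ge1$ is an integer, $\eb=\min\{\epsilon,1\}$, and $C$ denotes positive absolute constants.

\section{Fair Selection Using a Known Distribution}\label{sec:known}

A \emph{rule} is a function $z(s,a)\in[0,1]$, read as an acceptance probability. Let $\K_\epsilon$ be the set of rules satisfying
\begin{equation}\label{eq:K}
z(s,a)\le e^\epsilon z(s,a'),\qquad 1-z(s,a)\le e^\epsilon\big(1-z(s,a')\big)\qquad\text{for all }s,a,a'.
\end{equation}
This set is closed and convex, and it contains $0$. With $\underline z(s)=\min_az(s,a)$ and $\overline z(s)=\max_az(s,a)$, condition \eqref{eq:K} reads
\begin{equation}\label{eq:K2}
\overline z-\underline z\le(e^\epsilon-1)\min\{\underline z,\,1-\overline z\}.
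\end{equation}
In particular, if $z\le1/2$, the first inequality in \eqref{eq:K} implies the second. Define
\[
h(z)=T\,\E[z(S,A)],\qquad g_a(z)=kT\,\E\big[z(S,A)\,Y\,\one\{A=a\}\big].
\]
The next lemma summarizes any procedure by a single function.

\begin{lemma}\label{lem:occ}
For an $\epsilon$-private procedure, let $z_t(s,a)$ be the probability of accepting applicant $t$ if it has score $s$ and attribute $a$, given the history at the time it is called. Put $z_t=0$ if it is never called, and let $x=\sum_t\E z_t$. Then $z_t\in\K_\epsilon$, and an applicant with $(S,A,Y)=(s,a,y)$ is selected with probability $x(s,a)P(s,a,y)$. If $\E\tau\le T$, then $x/T\in\K_\epsilon$, $h(x/T)=1$ and $\Pr\{E_a,\tilde Y=1\}=g_a(x/T)/k$.
\end{lemma}

This leads to the linear program
\begin{equation}\label{eq:V}
V_P(\epsilon,T)=\max\{\lambda:\ z\in\K_\epsilon,\ h(z)=1,\ g_a(z)=\lambda\text{ for all }a\},
\end{equation}
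whose value we take to be $0$ if it is infeasible. The value is at most $1$ and is nondecreasing in $\epsilon$. Let $q(s,a)=P(s,a,1)$ and $\mathcal S=\{s:q(s,\cdot)\ne0\}$.

\begin{theorem}\label{thm:known}
(a) An $\epsilon$-private ES procedure with $\E\tau\le T$ has accuracy at most $V_P(\epsilon,T)$. If this value is positive, it is attained by applying an optimal rule of \eqref{eq:V} to every applicant.

(b) An $\epsilon$-private ES procedure with positive accuracy exists if and only if, for every $c\in\mathbb R^k$ with $\sum_ac_a=0$, some $s\in\mathcal S$ satisfies
\[
\sum_{a:\,c_a<0}|c_a|\,q(s,a)\le e^\epsilon\sum_{a:\,c_a>0}c_a\,q(s,a).
\]
For $k=2$ and $\mathcal S\neq\emptyset$, this says $\epsilon\ge\max\{\min_{s\in\mathcal S}\rho_s,\,-\max_{s\in\mathcal S}\rho_s\}$, where $\rho_s=\ln\frac{q(s,1)}{q(s,2)}\in[-\infty,\infty]$.
\end{theorem}

The predictor of \cite[Theorem 4]{KZA} is one particular $\epsilon$-private ES procedure. Hence $V_P(\epsilon,T)$ is at least its accuracy whenever $T$ is at least its waiting time.

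\section{Fair Selection Using Private Samples}\label{sec:main}

\subsection{Perfect fairness without true sensitive attributes}

From now on $P$ is unknown. The decision maker knows only that fair selection is feasible at some budget $\epsilon_0<\epsilon$. That is, $P$ belongs to
\[
\PP(\epsilon_0,T,\theta)=\{P:\ V_P(\epsilon_0,T)\ge\theta\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $0\le\epsilon_0<\epsilon$, $\Delta=\min\{\epsilon-\epsilon_0,1\}$ and $\theta,\eta\in(0,1]$. There is an $\epsilon$-private procedure, depending only on $k,n,T,\epsilon,\epsilon_0,\theta,\eta$, such that for every $P\in\PP(\epsilon_0,T,\theta)$:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item $\Pr\{E_1,\tilde Y=1\}=\dots=\Pr\{E_k,\tilde Y=1\}$;
\item $\Pr\{\tilde Y=1\}\ge(1-\eta)V_P(\epsilon,T)$ and $\E\tau\le(1+\eta)T$;
\item $\displaystyle \E N\le\frac{C}{\theta^6\eta^4}\cdot\frac{Tk^2\,(n+\ln(k/\eta))}{\eb^2\Delta^2}$.
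\end{enumerate}
\end{theorem}

The benchmark in (ii) uses the full budget $\epsilon$. The hypothesis on $P$ also covers the sufficient condition of \cite[Lemma 2]{KZA}, which is $\epsilon>\ln(1/\mu)$ for $k=2$ and $\mu=\min_a\Pr\{r(X,A)=1,A=a,Y=1\}$. Indeed, the rule $z(s,a)=\mu/(2\Pr\{A=a,Y=1\})$ is fair and accepts with probability between $\mu$ and $1/2$, so $P\in\PP(\ln(1/\mu),\lceil1/\mu\rceil,2\mu)$.

For two groups, individuals need only send the randomized response used in \cite{KZA}. Every $\epsilon$-private channel $Q$ can be simulated from it \cite{KOV}: on receiving $\tilde a\in\{1,2\}$, output $o$ with probability $(e^\epsilon Q(o|\tilde a)-Q(o|3-\tilde a))/(e^\epsilon-1)$.

\subsection{The selection algorithm}

We learn an approximately fair rule that leaves a small part $d$ of the privacy budget unused. We then multiply the acceptance probability of each group by a random weight, whose mean cancels the remaining bias exactly. To fit in the unused budget, the weights must be close to $1$ even when the learner fails badly.

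In this subsection, $S$ may take values in any measurable space. Fix $\zeta\in(0,1/20]$ and $d\in(0,\eb]$, and put $\delta=\theta\zeta d/600$.

\textbf{Private estimates.} We use the unary encoding of Wang \emph{et al.} \cite{WBLJ}. A record reports independent bits $B_1,\dots,B_k$, where $B_a$ has mean $1/2$ if $A=a$ and mean $\beta=1/(1+e^\epsilon)$ otherwise. This is $\epsilon$-private because $(1-\beta)/\beta=e^\epsilon$. Let $b=1/(1/2-\beta)=2/\tanh(\epsilon/2)\in[2,5/\eb]$, and define
\[
D_a=b(B_a-\beta),\qquad F_a(z)=kT\,z(S,a)D_a,\qquad G_a(z)=YF_a(z).
\]
Since $\E[D_a\,|\,S,A,Y]=\one\{A=a\}$, we have $\E G_a(z)=g_a(z)$ and $\frac1k\sum_a\E F_a(z)=h(z)$. Also $|D_a|\le b$, and on $\{A\ne a\}$ the conditional mean of $|D_a|$ is $2\beta(1-\beta)b\le2e^{-\epsilon}b$. Therefore
\begin{equation}\label{eq:moment}
\E\big[z(S,a)|D_a|\big]\le2b\,\E[z(S,A)]=2b\,h(z)/T\qquad\text{for }z\in\K_\epsilon.
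\end{equation}

A \emph{learner} queries $M'$ records through $\epsilon$-private channels and returns $\hat z\in\K_{\epsilon-d}$ and $\hat\lambda\in[0,1]$. It is \emph{$v$-good} for $P$ if, with probability at least $1-\zeta$,
\begin{equation}\label{eq:good}
|h(\hat z)-1|\le4\zeta,\qquad\max_a|g_a(\hat z)-\hat\lambda|\le2\delta,\qquad\hat\lambda\ge v.
\end{equation}

\textbf{A test with a small unbiased residual.} A learned rule will be used only if it passes a randomized fairness test. Unfair rules occasionally pass, and we must account for them exactly. The next lemma gives an estimator of the bias that survives the test. The estimator is unbiased for every distribution and small on every sample.

\begin{lemma}\label{lem:gate}
Let $\xi_1,\dots,\xi_{M+1}$ be i.i.d.\ in $[-U,U]^k$, with $L\ge3\delta$ and $M\ge UL/\delta^2$. For $I\subseteq[M+1]$ let
\[
f(I)=\max_a\max\Big\{\frac{|\sum_{i\in I}\xi_{i,a}|}{3\delta M},\ \frac{\sum_{i\in I}|\xi_{i,a}|}{LM}\Big\},\qquad\psi(I)=\min\{1,\max\{0,2-f(I)\}\}.
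\]
Put $\psi_i=\psi([M+1]\setminus\{i\})$, $\psi=\psi_{M+1}$ and $\Xi=\frac1{M+1}\sum_i\psi_i\xi_i$. Then:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\E\Xi=\E\psi\cdot\E\xi_1$;
\item $\|\Xi\|_\infty\le10\delta$ for every sample;
\item if $\|\E\xi_1\|_\infty\le2\delta$ and $\max_a\E|\xi_{1,a}|\le L/2$, then $\Pr\{\psi<1\}\le3k\,e^{-M\delta^2/(2UL)}$.
\end{enumerate}
\end{lemma}

We take $U=2kTb$, $L=10kb$ and $M=\lceil2UL\delta^{-2}\ln(3k/\zeta)\rceil$. A \emph{trial} has three steps, each on new records.
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=0pt]
\item Run the learner to get $(\hat z,\hat\lambda)$.
\item From each of $M+1$ records form the vector $(G_a(\hat z)-\hat\lambda)_{a\in[k]}$, and compute $\psi$ and $\Xi$.
\item Ask each of $T$ records for a bit with mean $\hat z(S,A)$. Let $T\Lambda$ be the position of the first $1$, or $T$ if there is none.
\end{enumerate}
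Define the unknown constants $\phi=\E[\Lambda\psi\hat\lambda]$ and $e_a=\E[\Lambda\Xi_a]$.

\begin{lemma}\label{lem:weights}
There is an algorithm that runs independent trials and whose output $W\in\mathbb R^k$ always satisfies $\max_a|W_a-1|\le\zeta d/3$. If $\phi\ge\theta/5$, it runs at most $C/\theta^2$ trials on average, and $\phi+e_a>0$ and $\E W_a=\phi/(\phi+e_a)$ for all $a$.
\end{lemma}

\textbf{Selection in rounds.} The procedure repeats the following round, independently, until an applicant is accepted.
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=0pt]
\item Generate $W$ by Lemma~\ref{lem:weights}, and put $w=(1-\zeta)W$.
\item Run a new trial to get $\hat z$ and $\psi$. With probability $1-\psi$, end the round.
\item Otherwise, call up to $T$ applicants. An applicant with score $s$ and attribute $a$ reports \textsf{accept}, \textsf{restart} or \textsf{pass}, with respective probabilities
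\begin{equation}\label{eq:channel}
\hat z(s,a)w_a,\qquad\hat z(s,a)(1-w_a),\qquad1-\hat z(s,a).
\end{equation}
On \textsf{accept}, select the applicant. On \textsf{restart}, reject and end the round. On \textsf{pass}, reject and continue.
\end{enumerate}
Because of the \textsf{restart} report, the length of a round does not depend on $w$. The selection probabilities of a round are then linear in $w$, so only the mean of $W$ matters.

\begin{theorem}\label{thm:reduction}
This procedure is $\epsilon$-private for every $P$. If the learner is $v$-good for $P$ with $v\ge\theta/2$, then the procedure satisfies perfect ES, has accuracy at least $(1-8\zeta)v$, and has $\E\tau\le(1+13\zeta)T$ and $\E N\le C(M'+M)/\theta^2$.
\end{theorem}

\textbf{The learner.} For $S\in[n]$, let $\hat g_a(z)$ and $\hat h(z)$ be the averages of $G_a(z)$ and $\frac1k\sum_aF_a(z)$ over $M'$ records. The learner solves the linear program
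\begin{equation}\label{eq:LP}
\max_{z\in\K_{\epsilon-d},\ \lambda\in[0,1]}\lambda\qquad\text{s.t.}\qquad|\hat h(z)-1|\le3\zeta,\qquad|\hat g_a(z)-\lambda|\le\delta\ \text{ for all }a,
\end{equation}
and returns $(0,0)$ if it is infeasible.

\begin{lemma}\label{lem:learner}
Let $d=\zeta\theta\Delta/8$ and $M'=\lceil CTk^2b^2(n+\ln(k/\zeta))/\delta^2\rceil$ with $C$ large enough. For every $P\in\PP(\epsilon_0,T,\theta)$, this learner is $v$-good with $v=(1-\zeta)V_P(\epsilon,T)$.
\end{lemma}

\subsection{Continuous qualification scores}

Theorem~\ref{thm:reduction} also applies to the threshold rules of \cite[Section 4.2]{KZA}. Here $k=2$ and $r(X,a)\in[0,1]$, and we make no assumption on the law of the scores.

\begin{corollary}\label{cor:score}
Let $\epsilon_0,\epsilon,\Delta,\theta,\eta$ be as in Theorem~\ref{thm:main}, and let $\tilde A$ be the randomized response with budget $\epsilon_0$. Suppose that, for some thresholds $t_1,t_2$, accepting when $r(X,\tilde A)\ge t_{\tilde A}$ satisfies ES with waiting time at most $T$ and accuracy $v\ge\theta$. Then an $\epsilon$-private procedure that knows neither the distribution nor the thresholds satisfies perfect ES, with accuracy at least $(1-\eta)v$, $\E\tau\le(1+\eta)T$ and $\E N\le CT^2\ln(2/\eta)/(\theta^4\eta^2\eb^2\Delta^2)$.
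\end{corollary}

\section{Limits of Fair Selection Using Samples}\label{sec:lower}

We first bound the number of records from below, for procedures that need only be approximately fair.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $\epsilon_0\ge0$, $0<\Delta=\epsilon-\epsilon_0\le1/10$, $T\ge4e^{\epsilon_0}$ and $0<\theta\le1/2$. Suppose that, for every $P\in\PP(\epsilon_0,T,\theta)$, an $\epsilon$-private procedure satisfies $\frac{\Delta}{20k}$-ES, has accuracy at least $V_P(\epsilon,T)/2$, and has $\E\tau\le2T$. Then for some $P$ in this class,
\[
\E N\ge\frac{Tk^2n}{C\,\eb^2\Delta^2}.
\]
\end{theorem}

In this range, for fixed $\theta,\eta\le1/2$ and $n\ge\ln k$, the optimal expected number of records is therefore $\Theta(Tk^2n/(\eb^2\Delta^2))$. Reducing the disparity from $\Delta/(20k)$ to zero costs only a constant factor.

The procedure of Theorem~\ref{thm:main} uses a random number of records and needs $\epsilon>\epsilon_0$. Neither feature can be avoided.

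\begin{theorem}\label{thm:impossible}
Let $0<\epsilon_0\le\epsilon$, $T\ge2e^{\epsilon_0}$ and $0<\theta\le1/2$. Suppose that an $\epsilon$-private procedure satisfies perfect ES with positive accuracy for every $P\in\PP(\epsilon_0,T,\theta)$. Then:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $N$ is not bounded by any constant, even if records reveal their true attributes;
\item $\epsilon>\epsilon_0$.
\end{enumerate}
\end{theorem}

In particular, no way of estimating the coefficients of the private linear program of \cite{KZA} from a training set of fixed size preserves perfect ES on this class.

\section{Numerical Example}\label{sec:example}

\textbf{Two groups.} Let $S=r(X)\in\{0,1\}$, with $q(1,1)=0.32$, $q(0,1)=0.08$ and $q(1,2)=q(0,2)=0.02$. The condition of \cite[Lemma 2]{KZA} is $\epsilon>\ln50\approx3.91$. By Theorem~\ref{thm:known}, ES is feasible exactly when $\epsilon\ge\ln4\approx1.39$. For every $\epsilon>\ln4$, Theorem~\ref{thm:main} applies with $\epsilon_0=\ln 4$ and suitable $T$ and $\theta$.

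\textbf{Many groups.} Let $S$ be constant, let everyone be qualified, and let group $1$ be twice as large as each other group. A rule is fair when $z(a)=2z(1)$ for all $a\ge2$, so $\epsilon=\ln2$ suffices. Suppose instead that $k$-ary randomized response is used, and that report $a$ is accepted with probability $p_a$. Then $z(a)$ is proportional to $\sum_{a'}p_{a'}+(e^\epsilon-1)p_a$, and summing the fairness equations over $a\ge2$ gives $\epsilon\ge\ln k$. So for $k>2$ the choice of mechanism matters.

\medskip
\textbf{Limitations.} 1) ES holds on average over records and applicants, and not conditionally on the records drawn. 2) The procedure needs new labeled records on demand, from the same distribution as the applicants. 3) The constants are large, and we do not claim that the dependence on $\theta$ and $\eta$, or the additive $\ln k$, is optimal.

\appendix
\section{Appendix}

\subsection{Results used from the literature}

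\textbf{Linear Bernoulli factory} \cite[Theorem 1]{Huber}. Given $K>1$ and $c\in(0,1)$, there is an algorithm that flips a coin of unknown bias $p$ and, whenever $Kp\le1-c$, returns a bit with mean exactly $Kp$ after at most $9.5K/c$ flips on average.

\textbf{Bousquet's inequality} \cite{Bousquet}. Take a countable class of centered functions, bounded in absolute value by $U$ and with variances at most $\sigma^2$. Let $Z$ be the supremum of the absolute values of their averages over $m$ i.i.d.\ points. Then, with probability at least $1-e^{-u}$,
\[
Z\le2\E Z+\sigma\sqrt{2u/m}+4Uu/(3m).
\]

\textbf{DKW inequality} \cite{Massart}. The empirical distribution function of $m$ i.i.d.\ real variables is uniformly within $u$ of the true one with probability at least $1-2e^{-2mu^2}$.

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Given the history and the score, the decision is a randomized function of an $\epsilon$-private report. Hence $z_t\in\K_\epsilon$. Applicant $t$ is independent of the history at the time it is called, so it has type $(s,a,y)$ and is accepted with probability $\E z_t(s,a)\,P(s,a,y)$. Summing over $t$ gives the selection probabilities.

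If $\E\tau\le T$, then
\[
x/T=\sum_t\frac{\Pr\{\tau\ge t\}}{T}\,\E[z_t\mid\tau\ge t],
\]
and the weights sum to at most $1$. So $x/T\in\K_\epsilon$. The last two identities follow from the selection probabilities and $\Pr\{\tau<\infty\}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
(a) By Lemma~\ref{lem:occ}, $x/T$ is feasible in \eqref{eq:V}, with $\lambda$ equal to the accuracy. Conversely, let $(z,\lambda)$ be feasible. Ask each applicant for a bit with mean $z(S,A)$, and accept at the first $1$. This is $\epsilon$-private, with $\E\tau=T$ and $\Pr\{E_a,\tilde Y=1\}=\lambda/k$.

(b) Both conditions fail if $\mathcal S$ is empty. Otherwise, let $\mathcal C$ be the convex hull of the vectors $(u_aq(s,a))_a$ with $s\in\mathcal S$ and $u\in[1,e^\epsilon]^k$. It is a compact set of nonnegative, nonzero vectors.

In Lemma~\ref{lem:occ} we have $x(s,a)\le e^\epsilon x(s,a')$, and so $x(s,\cdot)$ is finite for $s\in\mathcal S$. Thus, if the accuracy is positive, $(\Pr\{E_a,\tilde Y=1\})_a$ is a positive multiple of a point of $\mathcal C$. Conversely, every point of $\mathcal C$ equals $(\sum_sx(s,a)q(s,a))_a$ for some $x\ge0$ satisfying the same ratio bound. A small multiple of $x$ lies in $\K_\epsilon$ by \eqref{eq:K2}, and it can be applied to every applicant. So the required procedure exists if and only if $\mathcal C$ meets the line spanned by $(1,\dots,1)$.

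By strict separation, this fails if and only if some $c$ with $\sum_ac_a=0$ has a negative inner product with every point of $\mathcal C$. Maximizing over $u$ gives the stated condition. For $k=2$, it suffices to take $c=\pm(1,-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
(a) The variable $\psi_i$ is independent of $\xi_i$ and has the same law as $\psi$.

(b) Let $I=[M+1]$. Since $L\ge3\delta$, removing one index changes $f(I)$, and hence $\psi(I)$, by at most $U/(3\delta M)\le\delta/(3L)\le1$. If $f(I)\ge3$, then every $\psi_i$ is zero and $\Xi=0$. Otherwise, for each $a$,
\[
\Big|\sum_i\psi_i\xi_{i,a}\Big|\le\psi(I)\Big|\sum_i\xi_{i,a}\Big|+\frac{\delta}{3L}\sum_i|\xi_{i,a}|\le9\delta M+\frac{\delta}{3L}\cdot3LM=10\delta M.
\]

(c) The variables $\xi_{i,a}$, $-\xi_{i,a}$ and $|\xi_{i,a}|$ have variance at most $UL/2$ and lie within $2U$ of their means. By Bernstein's inequality, each of the $3k$ averages over $i\le M$ exceeds its mean by more than $\delta$ with probability at most
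\[
\exp\Big(-\frac{M\delta^2}{UL+4U\delta/3}\Big)\le\exp\Big(-\frac{M\delta^2}{2UL}\Big).
\]
If none does, then $f([M])\le1$, because $L/2+\delta\le L$. In that case $\psi=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $c=\theta/10$. The means and costs below are computed under the hypothesis $\phi\ge2c$. The bounds on absolute values hold for all outcomes.

\emph{A bit with mean $c/\phi$.} Since $\Lambda\psi\hat\lambda\in[0,1]$, one trial gives a bit with mean $1-\phi$. We have $(1-\phi)/(1-c)\le(1-2c)/(1-c)\le1-c$. So the linear factory gives a bit with mean $(1-\phi)/(1-c)$, using at most $9.5/(c(1-c))$ trials on average. Draw $j\ge0$ with probability $c(1-c)^j$, and let $H$ be the product of $j$ independent such bits. Then
\[
\E H=\sum_{j\ge0}c(1-\phi)^j=c/\phi,
\]
and $H$ costs at most $9.5/c^2$ trials on average.

\emph{A small vector with mean $(2e_a/\phi)_a$.} Take $\Lambda$ and $\Xi$ from one more trial, and put $O=2H\Lambda\Xi/c$. Then $\E O_a=2e_a/\phi$. By Lemma~\ref{lem:gate}(b), $|O_a|\le200\delta/\theta=\zeta d/3<1$. In particular, $|e_a|<\phi$.

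\emph{The weights.} Draw $J\ge1$ with $\Pr\{J=j\}=2^{-j}$. Take independent copies $O^{(1)},\dots,O^{(J)}$ of the vector $O$, and put
\[
W_a=1+\prod_{i=1}^J\big(-O^{(i)}_a\big).
\]
Then $|W_a-1|\le\zeta d/3$ and $\E W_a=1+\sum_{j\ge1}(-e_a/\phi)^j=\phi/(\phi+e_a)$. The expected number of trials is at most $2(1+9.5/c^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\emph{Privacy.} Each record answers one $\epsilon$-private query. By Lemma~\ref{lem:weights}, both $w_a/(1-\zeta)$ and $(1-w_a)/\zeta$ always lie in $[1-d/3,1+d/3]$. Moreover, $(1+d/3)/(1-d/3)\le1+d\le e^d$. Since $\hat z\in\K_{\epsilon-d}$, the channel \eqref{eq:channel} is $\epsilon$-private.

\emph{The means of a trial.} Let $\ell(z)=\frac1T\sum_{t=0}^{T-1}(1-h(z)/T)^t$. Then $\ell(z)\le1$ and
\[
1-e^{-h(z)}\le\ell(z)h(z)=1-(1-h(z)/T)^T\le1.
\]
In particular, $\ell(z)\ge1/2$ if $h(z)\le3/2$. Below, $\ell$, $h$ and $g_a$ are evaluated at $\hat z$. Given $(\hat z,\hat\lambda)$, the variable $\Lambda$ has mean $\ell$ and is independent of $(\psi,\Xi)$. Applying Lemma~\ref{lem:gate}(a) conditionally gives $e_a=\E[\psi\ell(g_a-\hat\lambda)]$, so
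\begin{equation}\label{eq:means}
\phi=\E[\psi\ell\hat\lambda],\qquad\phi+e_a=\E[\psi\ell g_a].
\end{equation}

Let $\mathcal G$ be the event \eqref{eq:good}, and let $\kappa=\E[\psi\ell\one_{\mathcal G}]$. On $\mathcal G$ we have $h\le3/2$. By \eqref{eq:moment}, the conditional mean of $|G_a(\hat z)-\hat\lambda|$ is then at most $3kb+1\le L/2$. By Lemma~\ref{lem:gate}(c), $\psi=1$ with conditional probability at least $1-\zeta$ on $\mathcal G$. Hence
\begin{equation}\label{eq:kappa}
\kappa\ge(1-\zeta)^2/2\ge2/5,\qquad\phi\ge v\kappa\ge\theta/5,
\end{equation}
and all conclusions of Lemma~\ref{lem:weights} hold.

\emph{Fairness.} Condition on $W$ and on the trial in step 2 of a round. The round calls its $t$-th applicant, $t\le T$, with probability $\psi(1-h/T)^{t-1}$. That applicant is qualified, in group $a$ and accepted with probability $w_ag_a/(kT)$. Since $W$ is independent of the trial, \eqref{eq:means} shows that the round selects a qualified member of group $a$ with probability
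\[
\frac{\E w_a\cdot\E[\psi\ell g_a]}{k}=\frac{1-\zeta}{k}\cdot\frac{\phi}{\phi+e_a}\cdot(\phi+e_a)=\frac{(1-\zeta)\phi}{k}.
\]
Let $\pi>0$ be the probability that a round selects someone. Rounds are i.i.d., so
\[
\Pr\{E_a,\tilde Y=1\}=\frac{(1-\zeta)\phi}{k\pi}\qquad\text{for every }a.
\]

\emph{Accuracy and waiting time.} The same computation, with $|W_a-1|\le\zeta$, gives
\[
(1-\zeta)^2\,\E[\psi\ell h]\le\pi\le(1-\zeta)(1+\zeta)\,\E[\psi\ell h].
\]
The complement of $\mathcal G$ has probability at most $\zeta\le3\zeta\kappa$, and both $\psi\ell$ and $\psi\ell h$ are at most $1$. Therefore
\[
(1-4\zeta)\kappa\le\E[\psi\ell h]\le(1+7\zeta)\kappa,\qquad\E[\psi\ell]\le(1+3\zeta)\kappa.
\]
By \eqref{eq:kappa}, the accuracy is
\[
\frac{(1-\zeta)\phi}{\pi}\ge\frac{v}{(1+\zeta)(1+7\zeta)}\ge(1-8\zeta)v.
\]
Also $\pi\ge(1-6\zeta)\kappa\ge1/4$. A round calls $T\,\E[\psi\ell]$ applicants on average, so Wald's identity gives
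\[
\E\tau=\frac{T\,\E[\psi\ell]}{\pi}\le\frac{1+3\zeta}{1-6\zeta}\,T\le(1+13\zeta)T.
\]

\emph{Records.} On average there are at most $4$ rounds, and a round runs at most $C/\theta^2$ trials. A trial uses $M'+M+1+T\le M'+3M$ records. Wald's identity gives the bound on $\E N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
\emph{Step 1: a nearly optimal fair rule in $\K_{\epsilon-d}$.} Let $z^*$ and $z^0$ attain $V=V_P(\epsilon,T)$ and $V_0=V_P(\epsilon_0,T)$, where $1\ge V\ge V_0\ge\theta$. Put
\[
\varrho=\frac{e^{\epsilon-d}-1}{e^\epsilon-1},\qquad z'(s,a)=\underline{z}^*(s)+\varrho\big(z^*(s,a)-\underline{z}^*(s)\big).
\]
By \eqref{eq:K2}, $z'\in\K_{\epsilon-d}$. Moreover,
\[
0\le z^*-z'\le(1-\varrho)(1-e^{-\epsilon})z^*=(1-e^{-d})z^*\le dz^*.
\]
So $V-g_a(z')\in[0,d]$. Define
\[
u_a=\frac{4(1-\zeta)(V-g_a(z'))}{\zeta V_0}\in[0,\Delta/2],\qquad z''(s,a)=\frac{1+u_a}{4}\,z^0(s,a).
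\]
Then $z''\le1/2$ and $z''(s,a)\le e^{\epsilon_0+\Delta/2}z''(s,a')$. Since $\epsilon_0+\Delta/2\le\epsilon-d$, we have $z''\in\K_{\epsilon-d}$. By convexity, $z^\circ=(1-\zeta)z'+\zeta z''\in\K_{\epsilon-d}$. For all $a$,
\begin{equation}\label{eq:witness}
g_a(z^\circ)=\lambda^\circ:=(1-\zeta)V+\zeta V_0/4\le1,\qquad1-2\zeta\le(1-\zeta)(1-d)\le h(z^\circ)\le1.
\end{equation}

\emph{Step 2: uniform convergence.} Let $\mathcal Z=\{z\in\K_\epsilon:h(z)\le2\}$ and $\sigma^2=4Tk^2b^2$. Fix $a$, and put $\nu_s=\E[\one\{S=s\}D_a^2]$. We omit scores of probability zero, so $\nu_s>0$. By \eqref{eq:moment}, $\sum_sz(s,a)^2\nu_s\le4b^2/T$ on $\mathcal Z$. In particular, $G_a(z)$ has variance at most $\sigma^2$. It also lies within $U\le\sigma^2$ of its mean.

Let $\chi_s$ be the sample average of $Y\one\{S=s\}D_a$ minus its mean. Then $\E\chi_s^2\le\nu_s/M'$. By Cauchy--Schwarz,
\[
\E\sup_{z\in\mathcal Z}|\hat g_a(z)-g_a(z)|=kT\,\E\sup_{z\in\mathcal Z}\Big|\sum_sz(s,a)\chi_s\Big|\le\sigma\,\E\Big(\sum_s\frac{\chi_s^2}{\nu_s}\Big)^{1/2}\le\sigma\sqrt{\frac n{M'}}.
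\]
The same bounds hold for $F_a$, with $Y$ replaced by $1$. Apply Bousquet's inequality with $u=\ln(2k/\zeta)$ to these $2k$ classes, indexed by a countable dense subset of $\mathcal Z$. By the choice of $M'$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:uniform}
|\hat h(z)-h(z)|\le\delta,\qquad|\hat g_a(z)-g_a(z)|\le\delta\qquad\text{for all }z\in\mathcal Z\text{ and all }a.
\end{equation}

\emph{Step 3: the output.} Assume \eqref{eq:uniform}. By \eqref{eq:witness} and $\delta\le\zeta$, the pair $(z^\circ,\lambda^\circ)$ is feasible in \eqref{eq:LP}. So $\hat\lambda\ge(1-\zeta)V$. If $h(\hat z)>2$, then $z=2\hat z/h(\hat z)\in\mathcal Z$ would satisfy $2-\delta\le\hat h(z)\le1+3\zeta$, which is false. Thus $\hat z\in\mathcal Z$, and \eqref{eq:LP} and \eqref{eq:uniform} give \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\zeta=\eta/20$ and $d=\zeta\theta\Delta/8$. Apply Theorem~\ref{thm:reduction} to the learner of Lemma~\ref{lem:learner}, for which $v=(1-\zeta)V_P(\epsilon,T)\ge\theta/2$. This gives (i) and (ii). Part (iii) follows from $b\le5/\eb$, $UL=20Tk^2b^2$ and $\delta=\theta^2\zeta^2\Delta/4800$.
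\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Take $\zeta=\eta/20$, $d=\Delta$ and $S=(r(X,1),r(X,2))$. The learner solves \eqref{eq:LP} over the rules
\[
z(s,a)=u\sum_{\tilde a}\Pr\{\tilde A=\tilde a\mid A=a\}\,\one\{s_{\tilde a}\ge t_{\tilde a}\},\qquad u\in[0,1],\quad t_1,t_2\in\mathbb R.
\]
These lie in $\K_{\epsilon_0}\subseteq\K_{\epsilon-d}$. Only finitely many threshold pairs differ on the sample, so the maximum exists whenever the program is feasible.

Each of $F_a(z)$ and $G_a(z)$ is $u$ times a convex combination of two variables $\xi\,\one\{S_{\tilde a}\ge t_{\tilde a}\}$, where $\xi$ does not depend on $z$ and takes at most three values in $[-U,U]$. For each such value, apply the DKW inequality to the variable that equals $S_{\tilde a}$ when $\xi$ takes that value and $-1$ otherwise. With $M'=\lceil CU^2\ln(1/\zeta)/\delta^2\rceil$, the bounds in \eqref{eq:uniform} then hold on the whole class with probability at least $1-\zeta$.

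By hypothesis, the class contains a rule with $h=1$ and $g_1=g_2=v$. So the learner is $v$-good, and Theorem~\ref{thm:reduction} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the distributions.} Let
\[
m=\lfloor(n-1)/2\rfloor\ge n/4,\qquad\alpha=\frac1{1+(k-1)e^{\epsilon_0}},\qquad p=\frac{2e^{\epsilon_0}}{mT}.
\]
Note that $\alpha e^{\epsilon_0}\le2/k$ and $2mp\le1$. The attribute is independent of the score, with $\Pr\{A=1\}=\alpha$ and $\Pr\{A=a\}=\alpha e^{\epsilon_0}$ for $a\ge2$. There are $2m$ scores $(j,i)\in[m]\times\{0,1\}$, each of probability $p$. The remaining mass is on one further score, where $Y=0$.

For $\omega\in\{0,1\}^m$, call $(j,\omega_j)$ \emph{good} and $(j,1-\omega_j)$ \emph{bad}. Under $P_\omega$, an individual with a good score is qualified with probability $1/2$. With a bad score, this probability is $1/2-5\Delta$ in group $1$ and $1/2+5\Delta\alpha/(1-\alpha)$ in the other groups. The laws of $(S,A)$ and of $(S,Y)$ do not depend on $\omega$.

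Consider the rule that accepts only good scores, with probability $1/2$ in group $1$ and $e^{-\epsilon_0}/2$ in the other groups. It lies in $\K_{\epsilon_0}$, is fair, has accuracy $1/2$, and accepts with probability at least $mpe^{-\epsilon_0}/2=1/T$. By Theorem~\ref{thm:known}, $V_{P_\omega}(\epsilon_0,T)\ge1/2$. So $P_\omega$ is in the class, and the procedure has accuracy at least $1/4$ under it.

\emph{Step 2: the procedure must prefer good scores.} Fix $\omega$ and write $\pi_a=\Pr\{E_a,\tilde Y=1\}$. Let $\Gamma_+$ and $\Gamma_-$ be the probabilities of selecting a member of group $1$ with a good and a bad score, respectively. Put $\Gamma=\Gamma_++\Gamma_-$. By Lemma~\ref{lem:occ} and $x(s,2)\ge e^{-\epsilon}x(s,1)$,
\[
\pi_1=\Gamma/2-5\Delta\Gamma_-,\qquad\pi_2\ge e^{-\Delta}\Gamma/2\ge(1-\Delta)\Gamma/2.
\]
Accuracy and approximate ES give $\pi_1\ge1/(5k)$, so $\Gamma\ge2/(5k)$. Hence
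\[
5\Delta\Gamma_--\Delta\Gamma/2\le\pi_2-\pi_1\le\Delta/(20k)\le\Delta\Gamma/8.
\]
Thus $\Gamma_-\le\Gamma/8$ and $\Gamma_+-\Gamma_-\ge3/(10k)$.

\emph{Step 3: truncation.} Let $\bar N=\max_\omega\E_\omega N$, which we may assume is finite. Stop the procedure without a selection when it is about to exceed $40\bar N$ records or $80T$ applicants. By Markov's inequality, this happens with probability at most $1/20$. Primes refer to the truncated procedure.

The function $y=x-x'$ is the sum over $t$ of $\E[z_t\one\{\text{truncation precedes applicant }t\}]$. So $y(s,1)\le e^\epsilon y(s,a)$, and
\[
y(s,1)\Pr\{S=s,A=1\}\le e^\Delta\,y(s,a)\Pr\{S=s,A=a\}\qquad\text{for all }s,a.
\]
Summing over $s$ and $a$ shows that truncation lowers $\Pr\{E_1\}$ by at most $e^\Delta/(20k)\le1/(10k)$. Hence $\Gamma'_+-\Gamma'_-\ge1/(5k)$.

Let $H_j=\sum_t\big(z'_t((j,1),1)-z'_t((j,0),1)\big)$. This is a function of the truncated transcript, in which we include the procedure's own randomness, and $|H_j|\le80T$. By Lemma~\ref{lem:occ},
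\[
\Gamma'_+-\Gamma'_-=p\alpha\sum_j(2\omega_j-1)\,\E_\omega H_j.
\]
Let $\mathrm{TV}$ be the largest total variation distance between the transcript laws for two vectors $\omega$ that differ in one coordinate. Averaging over $\omega$, and pairing vectors that differ in coordinate $j$, gives
\[
\frac1{5k}\le p\alpha m\cdot80T\cdot\mathrm{TV}=160\,\alpha e^{\epsilon_0}\,\mathrm{TV}\le\frac{320}{k}\,\mathrm{TV}.
\]
So $\mathrm{TV}\ge1/1600$.

\emph{Step 4: information.} Let $\omega$ and $\omega'$ differ only in coordinate $j$. We apply the chain rule to the Kullback--Leibler divergence $\mathrm{KL}$ between their transcript laws. Applicants contribute nothing, and neither does the pair $(S,Y)$ of a record. The report of a record contributes only if $S\in\{(j,0),(j,1)\}$, which has probability $2p$.

Given such an $(S,Y)$, the two conditional probabilities of $A=1$ differ by $10\alpha\Delta$, and the remaining mass is uniform on $\{2,\dots,k\}$. Let $Q$ be the chosen channel, and let $\bar Q$ be the average of $Q(\cdot|a)$ over $a\ge2$. The two laws of the report differ by $\pm10\alpha\Delta\,(Q(\cdot|1)-\bar Q)$, and both are at least $Q_{\min}=\min_aQ(\cdot|a)$. Privacy gives
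\[
|Q(o|1)-\bar Q(o)|\le(e^\epsilon-1)Q_{\min}(o),\qquad\sum_o|Q(o|1)-\bar Q(o)|\le2(1-e^{-\epsilon}).
\]
So the $\chi^2$-divergence between the two laws, which bounds their Kullback--Leibler divergence, is at most
\[
200\,\alpha^2\Delta^2(e^\epsilon-1)(1-e^{-\epsilon})\le200\,\alpha^2\Delta^2e^\epsilon\eb^2.
\]
There are at most $40\bar N$ records. Therefore
\[
\mathrm{KL}\le40\bar N\cdot2p\cdot200\,\alpha^2\Delta^2e^\epsilon\eb^2=\frac{32000\,e^\Delta(\alpha e^{\epsilon_0})^2\,\bar N\Delta^2\eb^2}{mT}\le\frac{C\bar N\Delta^2\eb^2}{Tk^2n}.
\]
Pinsker's inequality and $\mathrm{TV}\ge1/1600$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $S$ be constant, and let $A$ have the law used in the previous proof. Under $P_y$, with $y\in(0,1)$, members of group $1$ are qualified with probability $y$ and all others with probability $1/2$. Let $I=[1/2,\min\{e^{\epsilon_0}/2,3/4\}]$, an interval of positive length.

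For $y\in I$, take the rule $z(1)=1/2$ and $z(a)=ye^{-\epsilon_0}$ for $a\ge2$. It lies in $\K_{\epsilon_0}$, is fair, has accuracy at least $1/2$, and accepts with probability at least $1/T$. So $P_y\in\PP(\epsilon_0,T,\theta)$. Let $x_y$ be the function of Lemma~\ref{lem:occ} for the given procedure under $P_y$. Then ES implies
\begin{equation}\label{eq:poly}
2y\,x_y(1)=e^{\epsilon_0}x_y(2)\qquad\text{for }y\in I.
\end{equation}

(a) Suppose that $N\le N_0$. We may hand the procedure a list $\mathcal D$ of $N_0$ complete records at the start. The law of an applicant's attribute does not depend on $y$, so
\[
x_y=\sum_{\mathcal D}P_y^{\otimes N_0}(\mathcal D)\,x^{\mathcal D},
\]
where $0\le x^{\mathcal D}(a)\le1/\Pr\{A=a\}$ and $x^{\mathcal D}$ does not depend on $y$. Thus $x_y$ is a polynomial in $y$, and \eqref{eq:poly} extends to all $y\in(0,1)$.

The privacy of the applicants gives $x_y(a)\le e^\epsilon x_y(2)$ for all $a$. For $y<e^{\epsilon_0-\epsilon}/2$, this and \eqref{eq:poly} force $x_y=0$. Every $\mathcal D$ has positive probability, so every $x^{\mathcal D}$ is zero. The procedure then never selects anyone, a contradiction.

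(b) Suppose that $\epsilon=\epsilon_0$. By \eqref{eq:poly} at $y=1/2$, the nonnegative variables $e^\epsilon z_t(2)-z_t(1)$ all vanish almost surely under $P_{1/2}$. For every $j$, the law of the first $j$ steps under $P_y$ is absolutely continuous with respect to their law under $P_{1/2}$. An applicant who is called is called after finitely many steps, so the same variables vanish almost surely under $P_y$. Thus $x_y(1)=e^\epsilon x_y(2)$. For $y\in I$ with $y>1/2$, this and \eqref{eq:poly} give $x_y(2)=0$, and hence $x_y=0$. This contradicts positive accuracy.
\end{proof}

\end{document}
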